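# OPTIMAL INFERENCE IN HIGH-DIMENSIONAL SAMPLE SELECTION MODELS WITHOUT A KNOWN EXCLUSION RESTRICTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semiparametric sample selection model when the same $p\ge n$ covariates enter both equations, the outcome coefficients are $s$-sparse, and no exclusion restriction is known. A single number $\kappa$ is positive exactly when sparsity identifies these coefficients. For Gaussian designs with unknown covariance, and for designs with a known score, we construct in polynomial time a confidence set that is valid for every $\kappa\ge0$ and has diameter of order
$$\frac1\kappa\sqrt{\frac{s\log p}{n}}+\frac{\sqrt p}{n\kappa^2}.$$
The selection equation may be dense, its link is unknown, and the selection bias function need not be smooth. Both terms are optimal, even for one coefficient. For fixed $\kappa$, selection bias can therefore be removed if and only if $p=o(n^2)$, far beyond the range in which the selection equation can be estimated. When that equation is $k$-sparse, the second term disappears once $n\kappa^2$ exceeds a multiple of $k\log p$. For general sub-Gaussian designs, a projection procedure attains the first term whenever the selection equation can be estimated at rate $\sqrt{s\log p/n}$.

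*Key words and phrases.* Exclusion restriction, high-dimensional statistics, honest confidence sets, minimax rates, sample selection, weak identification.

## 1. Introduction

The sample selection model describes a regression whose outcome is seen only for the units that take part [Heckman (1979)]. Its semiparametric form [Ahn and Powell (1993); Newey (2009)] is
$$D=1\{X\theta^*+\epsilon_1>0\},\tag{1}$$
$$Y=X\beta^*+\epsilon_2,\tag{2}$$
$$\mathbb E(\epsilon_2\mid X,D=1)=g(X\theta^*).\tag{3}$$
We observe $(X,D,DY)$, where $X$ is a row vector of $p$ covariates. The error $\epsilon_1$ is independent of $X$. Its law and the function $g$ are unknown. Intercepts are absorbed in the errors, and $\theta^*$ is scaled to unit length.

For every real $x$, the coefficients $\beta^*+x\theta^*$ and the function $t\mapsto g(t)-xt$ fit the data as well as $\beta^*$ and $g$. The data thus reveal at most a line. The usual remedy is an exclusion restriction: one names a covariate that affects selection but not the outcome. A credible candidate is often hard to find.

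Zhu (2017) extended this model to more covariates than observations. With $s$ nonzero outcome coefficients, a probit selection equation with $k$ nonzero coefficients, and Lipschitz conditional means, her projection-based Lasso has error of order $(|\beta^*|_1\vee1)\sqrt{sk\log p/n}$. Her identification condition is a restricted eigenvalue condition, which can hold even when the two equations share all their covariates. This suggests that sparsity might do the work of an exclusion restriction, since a sparse $\beta^*$ excludes many covariates without saying which. We determine when this is so and what it costs.

We introduce a separation $\kappa\in[0,1]$ that is positive exactly when sparsity identifies $\beta^*$. For Gaussian designs, the smallest possible diameter of a confidence set that is valid without any identification assumption has order
$$1\wedge\left(\frac1\kappa\sqrt{\frac{s\log p}{n}}+\frac{\sqrt p}{n\kappa^2}\right).\tag{4}$$
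Three features of the answer deserve mention. First, the selection equation need not be estimable. If $n\ll p\ll n^2$ and $\theta^*$ is dense, $\theta^*$ has no consistent estimator, but $\beta^*$ does. Second, sparsity of $\theta^*$ acts through a threshold. For $k$ polynomially smaller than $\sqrt p$, consistent estimation is impossible when $n\kappa^2$ is below a small multiple of $k\log p$. Above a large multiple, the first-stage error leaves the rate altogether. Third, the lower bounds hold for a single coefficient. Zhu (2017), Section 6, proposes bias-corrected intervals for individual coefficients. Without a known exclusion restriction, no correction gives them length $n^{-1/2}$ uniformly as $s$ grows.

Other approaches to selection without exclusion use the tail of the index [Chamberlain (1986)], partial identification [Honoré and Hu (2020)], or a nonlinear selection equation [Pan and Zhang (2024); Kim and Lee (2025)]. Lasso methods for Heckman's parametric correction appear in Farbmacher (2021), who uses them to search for exclusions, and in Hirukawa et al. (2023). Song (2026) obtains minimax rates in the fixed-dimensional model with normal errors.

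The closest ideas come from instrumental variables. Our identification condition is the analogue of the majority and plurality rules for invalid instruments [Kang et al. (2016); Guo et al. (2018); Li and Guo (2020)], and Guo (2023) also searches over a scalar parameter. Lin et al. (2024) allow many weak and invalid instruments. For valid instruments, consistency requires a concentration parameter that dominates the square root of their number [Chao and Swanson (2005); Mikusheva and Sun (2022)]. These papers assume fewer instruments than observations or a sparse first stage. Gautier and Tsybakov (2011) give identification-robust sets under sparsity, using a maximum over moments, which does not pool many weak signals. To our knowledge, the rate (4) has no counterpart in this literature.

Section 2 describes the procedures and Section 3 treats identification. Section 4 gives the matching upper and lower bounds. Section 5 covers general sub-Gaussian designs, and Section 6 lists what remains open. All proofs are in Appendix A.

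*Notation.* We write $|v|_q$ for the $l_q$-norm, $|v|_0$ for the number of nonzero entries, and $|v|_{(m)}$ for the $l_2$-norm of the $m$ entries largest in absolute value. The vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere. For $v\in\mathbb R^n$, $|v|_n=|v|_2/\sqrt n$. The sub-Gaussian and $L^4$ norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_4$. Put
$$T=X\theta^*,\qquad P_\perp=I-\theta^*\theta^{*T},\qquad \pi=\mathbb P(D=1),\qquad r_n=\sqrt{\frac{s\log p}{n}},\qquad \tau_n=\frac{\sqrt p}{n}.$$
Fix $K\ge1$ and a level $\alpha\in(0,1/10]$. Positive constants $c,C$ may change from line to line and depend only on $K$, $\alpha$ and, in lower bounds, an exponent $\varsigma$. Throughout, $p\ge n\ge C$ and $r_n\le c$.

## 2. Estimation procedures

There are $2n$ i.i.d. observations, split into halves with sample means $\mathbb E_1$ and $\mathbb E_2$. The parameter space is
$$\mathcal B=\{b\in\mathbb R^p:\ |b|_0\le s,\ |b|_2\le K\}.$$
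To project on $\mathcal B$, keep the $s$ largest entries and shrink the result into the ball. The tuning constants $a_0,\dots,a_6$ are chosen in order, each sufficiently large given $K$, $\alpha$ and its predecessors. An infeasible program is assigned the solution $0$.

The main procedure uses a column vector of instruments $Z=z(X)\in\mathbb R^p$, specified in Assumption 4.2. For a centered Gaussian design, $Z=X^T$.

*First-step estimation.* Lemma 4.1 shows that there is a number $y^*$ such that filling in every missing outcome with $y^*$ and regressing on $X$, with instruments $Z$, gives the slope $\pi\beta^*$. We try all values on a grid. Let $\hat\pi=\mathbb E_1D$. For a mesh $\rho\ge r_n$ and each $y\in\mathcal G=\rho\mathbb Z\cap[-a_0,a_0]$, solve the following convex variant of the Dantzig selector [Candès and Tao (2007)]:
$$\tilde b_y\in\arg\min\Big\{|b|_1:\ \big|\mathbb E_1[Z\{D(Y-y)-\hat\pi Xb\}]\big|_{(s)}\le a_1\rho\Big\}.\tag{5}$$
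Let $b_y$ be the projection of $\tilde b_y$ on $\mathcal B$, and let $u_y=D(Y-y)-\hat\pi Xb_y$.

*Second-step estimation.* The second half of the sample screens these candidates in two ways.

The *quadratic screen* takes $\rho=r_n+\tau_n$. It computes
$$Q_y=\frac1{n(n-1)}\sum_{i\ne j}Z_i^TZ_j\,u_{y,i}u_{y,j},$$
omitting the diagonal as in jackknife instrumental variables [Angrist, Imbens and Krueger (1999)]. It retains $y$ if
$$Q_y\le Q_{y'}+a_3(\rho^2+|y-y'|\tau_n)\quad\text{for all }y'\in\mathcal G.\tag{6}$$

The *linear screen* takes $\rho=r_n$. It computes
$$\hat\vartheta\in\arg\min\Big\{|\vartheta|_1:\ |\mathbb E_1[Z(D-X\vartheta)]|_\infty\le a_1\sqrt{\log p/n}\Big\}$$
and the directions $d_{y,y'}=\hat\pi(b_{y'}-b_y)+(y'-y)\hat\vartheta$. It retains $y$ if
$$|d_{y,y'}^T\mathbb E_2[Zu_y]|\le a_3r_n|d_{y,y'}|_2\quad\text{for all }y'\in\mathcal G.\tag{7}$$

For each screen, with its own $\rho$, form the union of the balls of radius $a_2\rho$ around the retained $b_y$. The confidence set $\mathcal C$ is the intersection of the two unions, and any of its points serves as an estimator. The computation consists of $O(\sqrt n)$ convex programs and $O(n)$ comparisons. It uses neither the separation nor the sparsity of $\theta^*$.

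*A projection procedure for general designs.* Suppose the first half provides a unit vector $\hat\theta$ with error bound $\delta_n$, and put $\rho=r_n+\delta_n$. Partition the real line into cells of length $a_4\rho$, with a uniformly random offset. Group the selected units of the second half by the cell of $X_i\hat\theta$, and subtract group means from $X_i$ and $Y_i$. Call the results $\hat v\in\mathbb R^{n\times p}$ and $\hat v_0\in\mathbb R^n$, with zero rows for unselected units. For each $x\in\rho\mathbb Z\cap[-K,K]$, solve
$$\min\Big\{|b|_1:\ |\hat v^T(\hat v_0-\hat vb)/n|_{(s)}\le a_5\rho,\ \ |\hat\theta^Tb-x|\le\rho\Big\}\tag{8}$$
and project the solution on $\mathcal B$. Let $\hat\beta$ minimize $|\hat v_0-\hat vb|_2$ over these projections, and set
$$\mathcal C'=\{b\in\mathcal B:\ |(I-\hat\theta\hat\theta^T)(b-\hat\beta)|_2\le a_6\rho\}.$$

## 3. Preliminaries

DEFINITION 1 (Separation). For $\beta^*\in\mathcal B$, let
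$$\kappa^*=\inf_{b\in\mathcal B\setminus\{\beta^*\}}\frac{|P_\perp(b-\beta^*)|_2}{|b-\beta^*|_2}.$$
The ratio is the sine of the angle between $b-\beta^*$ and $\theta^*$.

PROPOSITION 3.1. *(a) If $|\beta^*|_2<K$, then $\kappa^*>0$ if and only if the line $\beta^*+\mathbb R\theta^*$ meets $\mathcal B$ only at $\beta^*$.*

*(b) For all $b\in\mathcal B$ and $x\in\mathbb R$, $\ |b-\beta^*-x\theta^*|_2\ge\kappa^*(|b-\beta^*|_2\vee|x|)$.*

*(c) We have*
$$\kappa^*\ge\inf_{x\ne0}\min_{|J|\le s}\frac{|(\beta^*+x\theta^*)_{J^c}|_2}{|x|}\ge\min_{|J|\le2s}|\theta^*_{J^c}|_2.$$

REMARK. By (c), $\kappa^*$ is bounded below for every $\beta^*$ if a fixed share of the length of $\theta^*$ lies outside its $2s$ largest entries. Those remaining entries may each be too small to detect. By (a), if $|\beta^*|_0=s$ and the nonzero ratios $\beta_j^*/\theta_j^*$ are distinct, two excluded covariates of unknown identity give $\kappa^*>0$.

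When the equations share all covariates, the restricted eigenvalue condition of Zhu (2017) requires $|\theta^*_{S^c}|_1>3|\theta^*_S|_1$, where $S$ is the support of $\beta^*$. It picks out the point of the line with the smallest $l_1$-norm. It is an identifying assumption in addition to sparsity, and it is not nested with $\kappa^*>0$.

DEFINITION 2 (Honesty). A *structure* is a pair $(\beta^*,\theta^*)$ together with a law of $(X,\epsilon_1,\epsilon_2)$ satisfying (1)–(3). A confidence set is *honest* over a class if it covers its target with probability at least $1-\alpha$ under every structure in the class.

Different structures may generate the same observations. An honest set must be valid for each of them.

## 4. Optimal error bounds with an unrestricted selection equation

ASSUMPTION 4.1. $\beta^*\in\mathcal B$, $\|DY\|_{\psi_2}\le K$, and $\|Xu\|_{\psi_2}\le K$ for every unit vector $u$.

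ASSUMPTION 4.2. The function $z$ is known, $\|u^TZ\|_{\psi_2}\le K$ for every unit vector $u$, and $|\mathbb E[ZD]|_2\ge1/K$. There is an unknown symmetric matrix $A$, with eigenvalues in $[1/K,K]$, such that
$$\mathbb E[Zf(X)]=A\,\mathbb E\nabla f(X)\tag{9}$$
whenever $f$ is continuously differentiable and $f,\nabla f$ grow at most linearly.

REMARK. Identity (9) is Stein's identity. It holds with $Z=X^T$ and $A=\Sigma$ when $X\sim N(0,\Sigma)$. It holds with $Z=-\nabla\log f_X(X)$ and $A=I$ when $X$ has a known, smooth, positive density $f_X$ with sub-Gaussian score. The bound on $\mathbb E[ZD]$ says that the covariates, taken together, affect selection. No sparsity of $\theta^*$, $\Sigma$ or $\Sigma^{-1}$ is assumed.

The following lemma is a version of the proportionality results of Greene (1981), Brillinger (1983) and Stoker (1986).

LEMMA 4.1. *Under Assumptions 4.1–4.2, $\pi\ge c$, and there are numbers $\mu,y^*$ with $c\le|\mu|\le C$ and $|y^*|\le C$ such that*
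$$\mathbb E[ZX]=A,\qquad\mathbb E[ZD]=\mu A\theta^*,\qquad\mathbb E[ZD(Y-y^*)]=\pi A\beta^*.$$

The law of the data thus determines the line $\beta^*+\mathbb R\theta^*$. By Proposition 3.1(a), when $|\beta^*|_2<K$, the condition $\kappa^*>0$ is necessary and sufficient for identification.

THEOREM 4.1. *Under Assumptions 4.1–4.2, the following hold together with probability at least $1-\alpha$.*

*(a) $\beta^*\in\mathcal C$. This includes the case $\kappa^*=0$.*

*(b) Every $b\in\mathcal C$ satisfies*
$$|b-\beta^*|_2\le C\left[1\wedge\left(\frac{r_n}{\kappa^*}+\frac{\sqrt p}{n\kappa^{*2}}\right)\right].$$

*(c) If $|\theta^*|_0\log p\le cn\kappa^{*2}$, every $b\in\mathcal C$ satisfies $|b-\beta^*|_2\le Cr_n/\kappa^*$.*

REMARK. Part (c) uses only $|\hat\vartheta-\mu\theta^*|_2\le c\kappa^*$, and any pilot computed from the first half may replace $\hat\vartheta$. For fixed $\kappa^*$, the pilot need not even be consistent. A poor pilot does not affect (a) or (b).

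For the lower bounds, let $\mathcal N(k,\kappa)$ consist of the structures that satisfy Assumptions 4.1–4.2 with $X$ centered Gaussian and $Z=X^T$, and that have normal $\epsilon_1$, $K$-Lipschitz $g$, $|\theta^*|_0\le k$ and $\kappa^*\ge\kappa$. The choice $k=p$ leaves $\theta^*$ unrestricted.

THEOREM 4.2. *Let $K$ exceed an absolute constant and fix $\varsigma\in(0,1/2)$. Suppose $2\le s\le p^{1/2-\varsigma}$, $100s\le k\le p$ and $0<\kappa\le1/9$. Put*
$$e_n=\frac{\sqrt p}{n\kappa^2}\exp\left(-\frac{324\,n\kappa^2}{k}\right).$$

*(a) For every estimator $\hat\beta_1$, there is a structure in $\mathcal N(k,\kappa)$ under which, with probability at least $0.4$,*
$$|\hat\beta_1-\beta_1^*|\ge c\left[1\wedge\left(\frac1\kappa\sqrt{\frac{s}{n\log s}}+e_n\right)\right].$$

*(b) For every interval for $\beta_1^*$ that is honest over $\mathcal N(k,0)$, there is a structure in $\mathcal N(k,\kappa)$ under which, with probability at least $0.3$, its length is at least $c[1\wedge(r_n/\kappa+e_n)]$.*

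Let $\mathcal D(k,\kappa)$ be the infimum of those $x$ for which some confidence set, honest over $\mathcal N(k,0)$, has diameter at most $x$ with probability at least $1-\alpha$ throughout $\mathcal N(k,\kappa)$. The target may be either $\beta^*$ or $\beta_1^*$.

COROLLARY 4.1. *Assume the conditions of Theorem 4.2.*

*(a) $\mathcal D(p,\kappa)$ has the order (4). Uniformly consistent estimation over $\mathcal N(p,\kappa)$ is possible if and only if $n\kappa^2/\sqrt p\to\infty$.*

*(b) For fixed $\kappa$, the minimax $l_2$-error of estimation over $\mathcal N(p,\kappa)$, in probability, has order $1\wedge(r_n+\sqrt p/n)$.*

*(c) If $k\le p^{1/2-\varsigma}$, then $\mathcal D(k,\kappa)\asymp r_n/\kappa$ when $n\kappa^2\ge Ck\log p$. When $n\kappa^2\le ck\log p$, $\mathcal D(k,\kappa)\asymp1$ and no estimator is uniformly consistent.*

The classical model assumes that both errors are independent of $X$, which is stronger than (3). With an unbounded index, $\beta^*$ is then identified from the tail [Chamberlain (1986)]. The next result shows that, when the error law is unknown, this does not improve any rate faster than $1/\log n$.

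THEOREM 4.3. *In the definition of $\mathcal N(k,\kappa)$, replace normality of $\epsilon_1$ and the Lipschitz condition by independence of $(\epsilon_1,\epsilon_2)$ and $X$. Then Theorem 4.2 holds with $1/\log n$ in place of $1$ in both minima.*

## 5. General sub-Gaussian designs

We now drop (9). As in Zhu (2017), we assume instead that $g$ is Lipschitz and that the selection equation can be estimated.

ASSUMPTION 5.1. (i) $g$ is $K$-Lipschitz. (ii) Given $X$ and $D=1$, the error $\eta=\epsilon_2-g(T)$ has sub-Gaussian norm at most $K$. (iii) For every $u\in\mathbb R^p$,
$$\mathbb E\big[D\{Xu-\mathbb E(Xu\mid T)\}^2\big]\ge|P_\perp u|_2^2/K.$$

Condition (iii) says that $\theta^*$ is the only direction in which the partial residuals degenerate.

THEOREM 5.1. *Let Assumptions 4.1 and 5.1 hold, and suppose $\mathbb P(|\hat\theta-\theta^*|_2\le\delta_n)\ge1-\alpha/4$ with $\delta_n\le c$. With probability at least $1-\alpha$,*
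$$\beta^*\in\mathcal C'\qquad\text{and}\qquad\sup_{b\in\mathcal C'}|b-\beta^*|_2\le\frac{C(r_n+\delta_n)}{\kappa^*}.$$
*The bound applies in particular to $\hat\beta$.*

REMARK. For a $k$-sparse probit equation, the usual first-stage rate is $\delta_n\asymp\sqrt{k\log p/n}$ [Negahban et al. (2012); Zhu (2017)]. The bound is then $\sqrt{(s+k)\log p/n}/\kappa^*$. The sparsities add rather than multiply, no factor $|\beta^*|_1$ appears, and $\mathbb E(X\mid T)$ need not be smooth. The diameter is optimal whenever $\delta_n\lesssim r_n$, because the structures in Step 3 of Section A.4 satisfy Assumption 5.1 and share one $\theta^*$.

The proofs of Theorems 4.1 and 5.1 are unchanged if known restrictions $b_j=0$, $j\in E$, are added to $\mathcal B$. Then $\kappa^*\ge|\theta^*_E|_2$, so conventional exclusion restrictions are covered as well.

## 6. Future work

For point estimation with $\kappa\to0$, the terms proportional to $1/\kappa$ in Theorems 4.1 and 4.2(a) differ by a factor $\sqrt{\log p\log s}$. There is no such gap for honest confidence sets. For $\sqrt p\lesssim k\ll n$, our bounds also leave open the window $k\ll n\kappa^2\ll k\log p$.

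We do not know which unknown non-Gaussian designs permit a dense selection equation when $p\gg n$. Finally, our tuning constants depend on $K$, and applications would need a data-driven calibration.

## Appendix A: Proofs

### A.1. Proofs of Proposition 3.1 and Lemma 4.1

*Proposition 3.1.* The distance from a vector to the line spanned by another equals its length times the sine of their angle. This gives (b), the case $b=\beta^*$ being trivial.

For (c), the middle expression is at most $1$. If $b-\beta^*$ is not orthogonal to $\theta^*$, choose $x\neq0$ so that $\beta^*+x\theta^*-b$ is orthogonal to $b-\beta^*$. The sine is then $|\beta^*+x\theta^*-b|_2/|x|$, and taking $J$ to be the support of $b$ gives the first inequality. Adding the support of $\beta^*$ to $J$ gives the second.

For (a), a second point of $\mathcal B$ on the line makes $\kappa^*=0$. Suppose there is none. The set $\mathcal B$ is a finite union of closed balls in coordinate subspaces. On a ball not containing $\beta^*$, the sine is continuous and positive. If a ball contains $\beta^*$, its subspace cannot contain $\theta^*$, since otherwise $\beta^*+x\theta^*\in\mathcal B$ for small $x$. On that ball the sine is at least the distance from $\theta^*$ to the subspace. ∎

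*Lemma 4.1.* Linear $f$ in (9) gives $\mathbb E[ZX]=A$. For smooth, compactly supported $h$, (9) also gives
$$P_\perp A^{-1}\mathbb E[Zh(T)]=0,\qquad P_\perp A^{-1}\mathbb E[Zh(T)X\beta^*]=\mathbb E[h(T)]\,P_\perp\beta^*.$$
Both identities extend by continuity to every $h$ with $\mathbb Eh(T)^2<\infty$.

Let $F(t)=\mathbb P(\epsilon_1>-t)$. Then $\mathbb E(D\mid X)=F(T)$ and $\mathbb E(DY\mid X)=F(T)X\beta^*+F(T)g(T)$, where each term is square integrable. Hence
$$A^{-1}\mathbb E[ZD]=\mu\theta^*,\qquad A^{-1}\mathbb E[ZDY]=\pi\beta^*+\mu'\theta^*$$
for some $\mu,\mu'$. The inequality $|\mathbb E[ZR]|_2\le C(\mathbb ER^2)^{1/2}$ gives $|\mu|,|\mu'|\le C$. Together with $|\mathbb E[ZD]|_2\ge1/K$, it gives $\pi\ge c$, and we also have $|\mu|\ge K^{-2}$. Take $y^*=\mu'/\mu$. ∎

### A.2. Auxiliary results

Let $m\log p\le n$, and let $R$ be a fixed function of one observation with $\|R\|_{\psi_2}\le C$. Bernstein's inequality and a $1/4$-net on each support [Vershynin (2018), Sections 2.8 and 4.4] show that, with probability at least $1-C/p$,
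$$|(\mathbb E_1-\mathbb E)[ZR]|_{(m)}+\sup_{u,v}|u^T(\mathbb E_1-\mathbb E)[ZX]v|\le C\sqrt{m\log p/n},\tag{10}$$
where $u,v$ range over $m$-sparse unit vectors.

Sort the entries of any $v$ by decreasing size and cut them into blocks $v^0,v^1,\dots$ of length $m$. Then
$$\sum_{j\ge1}|v^j|_2\le|v|_1/\sqrt m.\tag{11}$$
If $b$ is $m$-sparse and $|b+v|_1\le|b|_1$, then
$$|v|_1\le2\sqrt m\,|v|_2,\qquad\text{and so}\qquad\sum_{j\ge0}|v^j|_2\le3|v|_2.\tag{12}$$

LEMMA A.1. *Let $m\log p\le cn$ and $\hat A=\mathbb E_1[ZX]$. On the event (10), if $b$ is $m$-sparse and $|b+v|_1\le|b|_1$, then $|v|_2\le C|\hat Av|_{(m)}$.*

PROOF. Applying (10) block by block and using (12),
$$\big(K^{-1}-9C\sqrt{m\log p/n}\big)|v|_2^2\le v^T\hat Av\le3|v|_2\,|\hat Av|_{(m)}.\qquad∎$$

For a function $u$ of one observation, let $W_i(u)=Z_iu_i-\mathbb E[Zu]$. On the second half of the sample, define the symmetric bilinear form
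$$U(u,v)=\frac1{n(n-1)}\sum_{i\ne j}W_i(u)^TW_j(v).$$

LEMMA A.2. $\|U(u,v)\|_4\le C\tau_n\|u\|_{\psi_2}\|v\|_{\psi_2}$.

PROOF. Let $h_{ij}=W_i(u)^TW_j(v)$. For fixed $a$, $\|a^TW_i(u)\|_4\le C|a|_2\|u\|_{\psi_2}$. Minkowski's inequality then gives $\||W_j(v)|_2\|_4\le C\sqrt p\,\|v\|_{\psi_2}$. Conditioning on observation $j$, we obtain $\|h_{ij}\|_4\le C\sqrt p\,\|u\|_{\psi_2}\|v\|_{\psi_2}$.

Martingale differences satisfy $\|\sum d_j\|_4^2\le C\sum\|d_j\|_4^2$ [Burkholder (1973)]. Apply this to $d_j=\sum_{i<j}h_{ij}$, and again to each inner sum with observation $j$ revealed first. The result is $\|\sum_{i<j}h_{ij}\|_4\le Cn\|h_{12}\|_4$. The sum over $i>j$ is handled in the same way. ∎

### A.3. Proof of Theorem 4.1

*Step 1: one candidate is accurate.* Take $a_0\ge|y^*|$, and let $y_0\in\mathcal G$ be within $\rho$ of $y^*$. With probability at least $1-C/p$, we have $|\hat\pi-\pi|\le Cr_n$, and (10) holds with $m=s$ for $R=DY$, $D$ and $X\beta^*$. In particular $\hat\pi\ge\pi/2$.

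By Lemma 4.1, replacing $\mathbb E_1$ by $\mathbb E$ in (5) at $(y,b)=(y_0,\beta^*)$, with $\hat\pi$ held fixed, gives the vector
$$A\{(\pi-\hat\pi)\beta^*-(y_0-y^*)\mu\theta^*\},$$
whose length is at most $C\rho$. So $\beta^*$ is feasible when $a_1$ is large, and Lemma A.1 gives $|\tilde b_{y_0}-\beta^*|_2\le C\rho$. Projection on $\mathcal B$ at most doubles this error. Hence
$$|b_{y_0}-\beta^*|_2\le a_2\rho.\tag{13}$$
This holds for both meshes. From now on we condition on the first half of the sample.

*Step 2: decomposition of the residuals.* Put $t_y=y-y^*$ and
$$u^*=D(Y-y^*)-\pi X\beta^*,\qquad w=D-\mu T,\qquad\Delta_y=\pi\beta^*-\hat\pi b_y-t_y\mu\theta^*.$$
Then
$$u_y=u^*-t_yw+X\Delta_y,\qquad\mathbb E[Zu^*]=\mathbb E[Zw]=0,\qquad\mathbb E[Zu_y]=A\Delta_y.\tag{14}$$
The quantities $|t_y|$, $|\Delta_y|_2$ and the sub-Gaussian norms of $u^*,w,u_y$ are at most $C$. By (13), $|\Delta_{y_0}|_2\le C\rho$.

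Let $x_y=|b_y-\beta^*|_2\vee|t_y|$. Since $\Delta_y=-\pi(b_y-\beta^*+t_y\mu\theta^*/\pi)+(\pi-\hat\pi)b_y$, Proposition 3.1(b) yields
$$\kappa^*x_y\le C(|\Delta_y|_2+r_n).\tag{15}$$

*Step 3: the quadratic screen.* Here $\rho=r_n+\tau_n$. Expanding $Q_y$ and using (14),
$$\begin{aligned}Q_y-U(u^*,u^*)={}&|A\Delta_y|_2^2+2(A\Delta_y)^T\mathbb E_2W(u_y)\\&-2t_yU(u^*,w)+t_y^2U(w,w)+R_y,\end{aligned}$$
where $R_y=U(X\Delta_y,\,2u^*-2t_yw+X\Delta_y)$.

The grid has $O(\sqrt n)$ points. By Bernstein's inequality, with probability at least $1-C/p$, the second term is at most $Cr_n|\Delta_y|_2$ in absolute value for all $y$. Also, $\sum_{y\in\mathcal G}(1+|t_y|/\rho)^{-2}\le C$. Lemma A.2 and Markov's inequality for fourth moments therefore show that, with probability at least $1-\alpha/2$,
$$|U(u^*,w)|+|U(w,w)|\le C\tau_n,\qquad|R_y|\le C\tau_n|\Delta_y|_2(1+|t_y|/\rho)^{1/2}\quad\text{for all }y.$$
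Since $\tau_n\le\rho$, Young's inequality gives, for all $y$,
$$\Big|Q_y-U(u^*,u^*)-|A\Delta_y|_2^2\Big|\le\tfrac12|A\Delta_y|_2^2+C(\rho^2+|t_y|\tau_n).\tag{16}$$

The term $U(u^*,u^*)$ cancels from every comparison. By (16), $Q_{y_0}-Q_{y'}\le C(\rho^2+|y_0-y'|\tau_n)$ for all $y'$. So $y_0$ is retained when $a_3$ is large.

If $y$ is retained, take $y'=y_0$ in (6). Then (16) gives $|\Delta_y|_2^2\le C(\rho^2+|t_y|\tau_n)$. By (15), $\kappa^{*2}x_y^2\le C(\rho^2+x_y\tau_n)$, and therefore
$$x_y\le C\left(\frac\rho{\kappa^*}+\frac{\tau_n}{\kappa^{*2}}\right)\le C\left(\frac{r_n}{\kappa^*}+\frac{\tau_n}{\kappa^{*2}}\right).\tag{17}$$

*Step 4: the linear screen.* Here $\rho=r_n$. Bernstein's inequality and a union bound over $O(n)$ pairs show that, with probability at least $1-C/p$,
$$|d_{y,y'}^T(\mathbb E_2[Zu_y]-A\Delta_y)|\le Cr_n|d_{y,y'}|_2\quad\text{for all }y,y'.\tag{18}$$
As $|\Delta_{y_0}|_2\le Cr_n$, the point $y_0$ is retained. With (13) and Step 3, this proves (a). Part (b) follows from (17), because every point of $\mathcal C$ also lies within $a_2r_n$ of $\mathcal B$.

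For (c), let $k=|\theta^*|_0$ and $\delta=|\hat\vartheta-\mu\theta^*|_2$. Since $\mathbb E[Zw]=0$, the vector $\mu\theta^*$ is feasible for the pilot program with probability at least $1-C/p$. Lemma A.1 with $m=k$ then gives $\delta\le C\sqrt{k\log p/n}$, outside a further event of probability $C/p$. The hypothesis of (c) makes $\delta$ a small multiple of $\kappa^*$.

Let $y$ be retained, and write $d=d_{y,y_0}=\Delta_y+e$, where
$$e=-\Delta_{y_0}+(y_0-y)(\hat\vartheta-\mu\theta^*),\qquad|e|_2\le Cr_n+|t_y|\delta.$$
By (7) and (18),
$$K^{-1}|d|_2^2\le d^TA\Delta_y+d^TAe\le C|d|_2(r_n+|e|_2).$$
Thus $|\Delta_y|_2\le C(r_n+x_y\delta)$. Inserting this in (15) and absorbing the term $Cx_y\delta$ gives $x_y\le Cr_n/\kappa^*$. The total failure probability is at most $\alpha/2+C/p\le\alpha$. ∎

### A.4. Proof of Theorem 4.2

Write $N=2n$. In this section and the next, $T$ is the index before normalization, with a coefficient vector of length in $[1,2]$. Every structure below has a centered Gaussian design with covariance eigenvalues in $[1,2]$, and
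$$D=1\{T+\epsilon_1>0\},\qquad\epsilon_2=\lambda T+\epsilon',\qquad|\lambda|\le1.\tag{19}$$
The pair $(\epsilon_1,\epsilon')$ is centered Gaussian and independent of $X$, with covariance eigenvalues in $[1/2,1]$. Hence $g$ is a linear function plus a bounded multiple of a rescaled inverse Mills ratio, and $\mathbb E[TD]$ exceeds an absolute constant. Such a structure meets the regularity conditions of $\mathcal N(k,\kappa)$ whenever $|\beta^*|_0\le s$ and $|\beta^*|_2\le2$.

We use the usual testing bound. Suppose two priors each give mass at least $0.95$ to the class, fix values of $\beta_1^*$ that are $2x$ apart, and induce laws of the data within total variation $0.05$. Then every estimator errs by at least $x$, with probability at least $0.95/2-0.05=0.425$, under some member of the class. Revealing more data can only increase total variation.

*Step 1: the term $e_n$.* Let $X_1,R,Y$ be independent standard normal variables. For $\phi\in[0,1/2]$ and $\zeta\in\mathbb R^{p-1}$, put
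$$V=(R\cos\phi+Y\sin\phi)\zeta^T+V_0,\qquad X=(X_1,V),\qquad D=1\{X_1+R>0\},$$
where $V_0\sim N(0,I)$ is independent of the rest. With $L=V\zeta/(1+|\zeta|_2^2)$, we have $\mathbb E(R\mid X)=L\cos\phi$ and $\mathbb E(Y\mid X)=L\sin\phi$. When $|\zeta|_2\le1$, this is a structure of the form (19) with
$$T=X_1+L\cos\phi,\qquad\epsilon_1=R-L\cos\phi,\qquad\epsilon'=Y-L\sin\phi,$$
$\lambda=\tan\phi$ and $\beta^*=(-\tan\phi,0,\dots,0)^T$.

Let $a=9\kappa/\sqrt k$ and $q=(k-1)/\{2(p-1)\}$. Draw the $\zeta_j$ independently, equal to $0$ with probability $1-q$ and to $\pm a$ with probability $q/2$ each. By Chebyshev's inequality, $k/4\le|\zeta|_0\le k-1$ with probability at least $0.95$. On this event $|\zeta|_2\le1$, $|\theta^*|_0\le k$, and each nonzero entry of $\theta^*$ has size at least $a/3$. Proposition 3.1(c) gives $\kappa^*\ge(a/3)\sqrt{k/8}\ge\kappa$.

We compare the angles $0$ and $\phi$. Reveal the sample vectors of $X_1$, $R$ and $Y$, whose law does not depend on the angle. Let $h_\phi=a(\mathbf R\cos\phi+\mathbf Y\sin\phi)\in\mathbb R^N$. Given these vectors, the columns of the sample matrix of $V$ are independent. Each has density
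$$f_\phi(v)=1-q+q\,e^{-|h_\phi|_2^2/2}\cosh(h_\phi^Tv)\ge\tfrac12$$
with respect to $N(0,I_N)$.

Except with probability $e^{-cn}$, we have $|\mathbf R|_2^2+|\mathbf Y|_2^2\le4N$. With $x=4Na^2=648n\kappa^2/k$, it follows that $|h_\phi|_2\vee|h_0|_2\le\sqrt x$ and $|h_\phi-h_0|_2\le\phi\sqrt x$. Hence
$$\begin{aligned}\chi^2(f_\phi,f_0)&\le2q^2\{\cosh|h_\phi|_2^2+\cosh|h_0|_2^2-2\cosh(h_\phi^Th_0)\}\\&=2q^2\sum_{j\ge1}\frac{|h_\phi^{\otimes2j}-h_0^{\otimes2j}|_2^2}{(2j)!}\le2q^2\phi^2\sum_{j\ge1}\frac{(2j)^2x^{2j}}{(2j)!}\le4q^2\phi^2x^2e^x.\end{aligned}$$
Summing over the columns, the conditional Kullback–Leibler divergence is at most $C\phi^2/e_n^2$. For $\phi=c(1\wedge e_n)$, Pinsker's inequality makes the total variation at most $0.05$. This proves the lower bound $c(1\wedge e_n)$.

*Step 2: the other term in (a).* We use a Fourier construction in the manner of Cai and Jin (2010) and Kotekal and Gao (2024). Let $X\sim N(0,I)$, and let $\epsilon_1,\epsilon'$ be independent standard normal variables. Fix a set $J$ of $4s$ coordinates with $1\notin J$. Put $\theta_j^*=a=\kappa/\sqrt{2s}$ on $J$, $\theta_1^*=\sqrt{1-2\kappa^2}$, and $\theta_j^*=0$ elsewhere. By Proposition 3.1(c), $\kappa^*\ge\kappa$ for every $\beta^*\in\mathcal B$.

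Let $\psi$ be a real Schwartz function whose Fourier transform equals $1$ on $[-1,1]$. Put $\omega=C\sqrt{\log s}$, $\psi_\omega=\omega\psi(\omega\,\cdot)$, and
$$\gamma=(c/\omega)\wedge(3a\sqrt N),\qquad f=\psi_\omega(\cdot-\gamma)-\psi_\omega(\cdot+\gamma).$$
The positive and negative parts $f^+,f^-$ have a common integral $m\le\gamma\omega\int|\psi'|\le1/200$. Define the probability measures
$$\nu_+=\frac{\mathrm{Dirac}_\gamma+f^-dx}{1+m},\qquad\nu_-=\frac{\mathrm{Dirac}_{-\gamma}+f^+dx}{1+m}.$$
With $\varphi$ the standard normal density,
$$\int|(\nu_+-\nu_-)*\varphi|\le2\int|\varphi-\varphi*\psi_\omega|\le Ce^{-\omega^2/4}\le\frac1{100s}.\tag{20}$$
The middle inequality follows from $\int|h|\le C(\|\hat h\|_{L^2}+\|\hat h'\|_{L^2})$, because the transform $e^{-u^2/2}\{1-\hat\psi(u/\omega)\}$ vanishes on $[-\omega,\omega]$.

Under the sign $\pm$, draw $\zeta_j$, $j\in J$, independently from $\nu_\pm$, and set $\zeta_j=0$ elsewhere. With $t=\gamma/(3a\sqrt N)$, take
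$$\beta^*=\zeta/(3\sqrt N)\mp t\theta^*,\qquad\lambda=\pm t.$$
Then $Y=X\zeta/(3\sqrt N)+\epsilon'$. For $j\in J$, $\beta_j^*$ vanishes whenever $\zeta_j$ falls on the atom. By Markov's inequality, $|\beta^*|_0\le s$ with probability at least $1-4m$. Since $\mathbb E|\zeta|_2^2\le Cs$, we also have $|\beta^*|_2\le2$ with probability at least $1-Cs/n$.

Let $B$ be the sample matrix of the covariates in $J$, divided by $3\sqrt N$. Its operator norm is at most $1$ except with probability $e^{-cn}$. On that event, the full outcome vector can be generated as $B(\zeta+\xi)+\xi'$, with independent $\xi\sim N(0,I_{4s})$ and $\xi'\sim N(0,I-BB^T)$. By (20), the two laws of $\zeta+\xi$ are within total variation $0.02$. The two values of $\beta_1^*$ differ by
$$2t\theta_1^*\ge c\left(1\wedge\frac1\kappa\sqrt{\frac s{n\log s}}\right).$$
Together with Step 1, this proves (a).

*Step 3: the term $r_n/\kappa$ in (b).* We make an unidentified structure identified by adding coefficients too small to detect. Let $X\sim N(0,I)$, $\epsilon_1\sim N(0,1)$ and $\ell=\lfloor s/2\rfloor$. Choose disjoint sets $J_1\ni1$ and $J_2$ of sizes $s-\ell$ and $s$. Let $\theta^*$ be the unit vector supported on $J_1\cup J_2$ whose entries other than the first equal $a=(4s)^{-1/2}$, with $\theta_1^*\ge1/\sqrt2$. Put
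$$\gamma^2=\frac{\varsigma\log p}{2N},\qquad v=\gamma/a\asymp r_n,\qquad t=1\wedge\frac v{7\kappa}.$$

From the remaining coordinates, form $\ell$ disjoint blocks of a common size $M\ge p/s$. Let $\xi$ have one entry equal to $\gamma$ in each block, at independent uniform positions, and zeros elsewhere. Let $\mathbb P_\xi$ be the law generated by
$$\beta^*=t\theta^*_{J_1}+\xi,\qquad\lambda=0,\qquad\epsilon'\sim N(0,1-|\xi|_2^2)\text{ independent of }\epsilon_1.$$

We first check that $\kappa^*\ge\kappa$. Let $|J|\le s$. Either $J$ misses at least $\ell/2$ points of $J_2$, or it has fewer than $\ell/2$ points outside $J_2$. In the second case it misses at least $\ell/2$ points of $J_1$ and at least $\ell/2$ points of the support of $\xi$. Since $\ell a^2/2\ge1/24$,
$$|(\beta^*+x\theta^*)_{J^c}|_2^2\ge\frac1{24}\min\{x^2,(t+x)^2+v^2\}\ge\frac{x^2}{24}\cdot\frac{v^2}{t^2+v^2}\ge\kappa^2x^2.$$
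Proposition 3.1(c) gives the claim.

Let $\mathbb P_0$ be the law obtained with $\xi=0$. It is generated by two structures in $\mathcal N(k,0)$, namely $(\beta^*,\lambda)=(t\theta^*_{J_1},0)$ and $(\beta^*,\lambda)=(-t\theta^*_{J_2},t)$. An honest interval thus has length at least $t\theta_1^*$ with $\mathbb P_0$-probability at least $1-2\alpha$.

We compare $\mathbb P_0$ with the mixture of the $\mathbb P_\xi$ as in Ingster, Tsybakov and Verzelen (2010) and Cai and Guo (2017). Reveal all outcomes. The likelihood ratios $L_\xi$ for one observation satisfy $\mathbb E_0[L_\xi L_{\xi'}]=(1-\xi^T\xi')^{-1}$ by Gaussian integration. As $0\le\xi^T\xi'\le1/2$,
$$1+\chi^2\le\mathbb E\,e^{2N\xi^T\xi'}\le(1+p^\varsigma/M)^\ell\le\exp(s^2p^{\varsigma-1})\le\exp(p^{-\varsigma}).$$
Hence, under some $\mathbb P_\xi$, the length is at least $t\theta_1^*\ge c(1\wedge r_n/\kappa)$ with probability at least $0.7$.

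Finally, apply Step 1 to the midpoint of the interval. This gives length at least $c(1\wedge e_n)$ with probability at least $0.4-\alpha\ge0.3$ under some structure in $\mathcal N(k,\kappa)$, and completes (b). ∎

### A.5. Proofs of Corollary 4.1 and Theorem 4.3

*Corollary 4.1.* The upper bounds are given by Theorem 4.1. If $k=p\ge n$, then $e_n\asymp\tau_n/\kappa^2$. Also $r_n^2\le C\tau_n$, because $s\le p^{1/2-\varsigma}$. This proves (a), with $\alpha$ tending to zero slowly for consistency.

For (b), it remains to obtain the lower bound $cr_n$. Take $g=0$ and the design and $\theta^*$ of Step 2. There are $\exp\{cs\log(p/s)\}$ vectors that are $s$-sparse and whose lengths and mutual distances are small multiples of $r_n$ [Raskutti, Wainwright and Yu (2011)]. The divergence between the laws for $b$ and $b'$ is at most $n|b-b'|_2^2$, so Fano's inequality applies.

For (c), if $n\kappa^2\le ck\log p$, then $e_n\ge p^{\varsigma-324c}/(c\log p)\ge1$ for small $c$ and large $p$. ∎

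*Theorem 4.3.* We use a monotonicity property of subdensities, which also underlies the bounds of Honoré and Hu (2020). In Section A.4,cap $t$ and $\phi$ at $c/\log n$, reducing $\gamma$ accordingly in Step 2. Then $|\lambda|\le c/\log n$ in (19). Choose $H=C\sqrt{\log n}$ so that $\mathbb P(|T|>H)+\mathbb P(|\epsilon_2|>H)\le n^{-2}$.

Add to $\epsilon_1$ an independent variable $\epsilon_0$ that equals $0$ with probability $1/2$ and is otherwise uniform on $[-C'H,C'H]$. The data remain a fixed function of $\epsilon_0$ and the revealed variables, so the total variation bounds still hold. The lower bound on $\mathbb E[TD]$ is at most halved.

Write $\epsilon_1=b\epsilon'+\epsilon''$, with $\epsilon''$ independent of $\epsilon'$ and $|b|\le C$. Let $G$ be the distribution function of $\epsilon''+\epsilon_0$, and let $\varphi_\sigma$ be the density of $\epsilon'\sim N(0,\sigma^2)$. Given $T=x$, the subdensity of $\epsilon_2$ on $\{D=1\}$ is
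$$S(x,e)=\varphi_\sigma(e-\lambda x)\,G\big(x+b(e-\lambda x)\big).$$
For $|x|,|e|\le H$ and $C'$ large, $G'\ge c/H$ at this argument. Therefore
$$\frac{\partial_xS(x,e)}{\varphi_\sigma(e-\lambda x)}=\frac{\lambda(e-\lambda x)}{\sigma^2}G+(1-b\lambda)G'\ge0,$$
provided the constant in the cap is small.

Define a law for $(\tilde\epsilon_1,\tilde\epsilon_2)$, independent of $X$, in three parts. It has density $\partial_xS(x,e)$ at $(-x,e)$ for $|x|,|e|\le H$. It has mass $S(-H,e)\,de$ at $(2H,e)$ for $|e|\le H$. These two parts have total mass $\int_{-H}^HS(H,e)\,de\le1$, and the remaining mass is placed at $(-2H,0)$. For $|x|\le H$,
$$\mathbb P(\tilde\epsilon_1>-x,\ \tilde\epsilon_2\in de)=S(x,e)1\{|e|\le H\}\,de.$$

With the same coefficients, these errors change the law of one observation by at most $n^{-2}$ in total variation. They change $\mathbb E[TD]$ by $O(1/n)$. The new indicator $\tilde D$ satisfies
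$$\mathbb P(|\tilde D\tilde\epsilon_2|>z)\le\mathbb P(|\epsilon_2|>z)+\mathbb P(|T|>z).$$
So Assumptions 4.1–4.2 continue to hold, and the probabilities in Section A.4 change by $O(1/n)$. ∎

### A.6. Proof of Theorem 5.1

Condition on $\hat\theta$ with $|\hat\theta-\theta^*|_2\le\delta_n$, and let $\hat T=X\hat\theta$.

*Step 1: the residualized design.* Let $m=Hs$, where $H\ge2$ is an integer constant chosen below. We claim that, with probability at least $1-\alpha/4-C/p$,
$$c|P_\perp u|_2\le|\hat vu|_n\le C|u|_2\quad\text{for all }m\text{-sparse }u,\tag{21}$$
with $c,C$ independent of $H$, provided $r_n$ is small enough in terms of $H$. Subtracting group means is an orthogonal projection, so the upper bound follows from (10) applied to the second half with $Z=X^T$. For the lower bound we use the small-ball method [Mendelson (2015)].

Let $|P_\perp u|_2=1$, let $X'$ be a conditionally independent copy of $X$ given $T$, and put $B=(X-X')u=(X-X')P_\perp u$. Then $\mathbb E[F(T)B^2]\ge2/K$ and $\mathbb EB^4\le C$. By the Cauchy–Schwarz inequality, $\mathbb E[F(T)1\{B^2\ge1/K\}]\ge2c_0$ for a constant $c_0>0$. With $c_1=1/(2\sqrt K)$, the triangle inequality and homogeneity give, for every $u$ and every measurable $f$,
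$$\mathbb P\big(D=1,\ |Xu-f(T)|\ge c_1|P_\perp u|_2\big)\ge c_0.$$

Averaged over the offset, the probability that $T$ and $\hat T$ lie in different cells is at most $\mathbb E|T-\hat T|/(a_4\rho)\le C/a_4$. For large $a_4$, this probability is at most $c_0/4$, except on a set of offsets of probability $\alpha/4$. Choose a constant $R$ with $\mathbb P(|\hat T|>R)\le c_0/4$. For every $f$ that is constant on cells,
$$\mathbb P\big(D=1,\ |\hat T|\le R,\ |Xu-f(\hat T)|\ge c_1|P_\perp u|_2\big)\ge c_0/2.\tag{22}$$

Only $O(\sqrt n)$ cells meet $[-R,R]$. For a fixed support of $u$, each event in (22) is the intersection of a fixed event with a union of two half-spaces in dimension $m+O(\sqrt n)$. For a class of VC dimension $V$, empirical and true probabilities differ uniformly by at most $C\sqrt{(V+x)/n}$ with probability at least $1-e^{-x}$. After a union bound over supports, every event in (22) has empirical probability at least $c_0/4$. The entries of $\hat vu$ are $D_i\{X_iu-f(\hat T_i)\}$ for some $f$ constant on cells, so (21) follows.

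Consider the seminorm $\Gamma(u)=|\hat vu|_n+|\hat\theta^Tu|$. By (21) and $\delta_n\le c$, it lies between $c|u|_2$ and $C|u|_2$ on $m$-sparse vectors. By (11), $\Gamma(u)\ge c|u|_2-C|u|_1/\sqrt m$ for all $u$. For $H$ large, therefore,
$$\Gamma(u)\ge c|u|_2\quad\text{whenever }|u|_1\le2\sqrt s\,|u|_2.\tag{23}$$

*Step 2: the noise.* The vector $e=\hat v_0-\hat v\beta^*$ is obtained by subtracting group means from $D_i(\eta_i+\zeta_i)$. Here $\zeta_i$ is $g(T_i)$ minus the value of $g$ at the midpoint of the cell of $\hat T_i$. Since $|\zeta_i|\le K(a_4\rho+|T_i-\hat T_i|)$, we have $|\zeta|_n\le C\rho$ with probability at least $1-C/p$.

Given the $(X_i,D_i)$, the variables $D_i\eta_i$ are independent, centered and sub-Gaussian. A net and a union bound show that, with probability at least $1-C/p$, their projection on the span of any $2s$ columns of $\hat v$ has $|\cdot|_n$-norm at most $Cr_n$. Hence
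$$|e^T\hat vu|/n\le C\rho\,|\hat vu|_n\quad\text{for all }2s\text{-sparse }u.\tag{24}$$

*Step 3: conclusion.* Take a grid point $x$ within $\rho$ of $\hat\theta^T\beta^*$. By (21) and (24), $\beta^*$ is feasible in (8) when $a_5$ is large. Let $u$ be the solution minus $\beta^*$. Then (12) gives
$$|\hat vu|_n^2\le6a_5\rho|u|_2,\qquad|\hat\theta^Tu|\le2\rho,$$
and (23) yields $|u|_2\le C\rho$. The corresponding projection $b^\circ\in\mathcal B$ therefore satisfies $|\hat v(b^\circ-\beta^*)|_n\le C\rho$.

The residual sum of squares at $\hat\beta$ is no larger than at $b^\circ$. Expanding both and using (24),
$$|\hat v(\hat\beta-\beta^*)|_n^2\le C\rho\,|\hat v(\hat\beta-\beta^*)|_n+C\rho^2.$$
By (21), $|P_\perp(\hat\beta-\beta^*)|_2\le C\rho$.

The projections $P_\perp$ and $I-\hat\theta\hat\theta^T$ differ by at most $2\delta_n$ in operator norm, and $\mathcal B$ is bounded. Thus $\beta^*\in\mathcal C'$ when $a_6$ is large, and every $b\in\mathcal C'$ has $|P_\perp(b-\beta^*)|_2\le C\rho$. Definition 1 completes the proof. ∎
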